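\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[A uniqueness threshold for smooth mean-variance equilibria]{A uniqueness threshold for smooth mean-variance hedging equilibria in tempered stable L\'evy models}
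\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time-consistent mean-variance problem of an insurer who trades one asset, whose returns form a L\'evy process with moments of all orders, and who carries an independent Gaussian basis risk with deterministic volatility. Strategies are feedback functions of the surplus that are bounded together with all their derivatives in the surplus. The extended Hamilton-Jacobi-Bellman (HJB) system has a well-known explicit solution, which depends on the returns only through their mean and variance. We show that it is the only equilibrium if the returns have a Brownian part, or if the volatility of the basis risk never vanishes. For pure-jump returns of tempered stable type with index $\alpha$, we determine exactly when uniqueness holds for every volatility. It holds if $\alpha>1/2$. It fails if $\alpha<1/2$, unless the drift or the mean of the jumps is zero. At $\alpha=1/2$ an explicit inequality decides. In the cases of failure we construct a volatility, vanishing only at maturity, that admits a continuum of smooth equilibria. Each is strictly better than the explicit one in every state, at all dates before a prescribed short final period.
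\end{abstract}
\maketitle

\section{Introduction}

A life insurer is exposed to sudden moves in asset prices, and to changes in mortality that no traded instrument offsets completely. The second exposure is called basis risk. Since neither can be removed, the insurer has to weigh return against risk, and the mean-variance criterion is a common way of doing so. This criterion is \emph{time-inconsistent}: a plan that is optimal today will not be optimal later. Following \cite{strotz}, one therefore treats the insurer at different dates as different players and looks for a subgame perfect equilibrium. \cite{basak} computed such a strategy. \cite{bm} and \cite{bkm} showed that solutions of an \emph{extended HJB system} are equilibria, and \cite{lindensjo} proved the converse for regular equilibria of diffusion models. See \cite{hz} for a survey.

Our starting point is the work of \cite{bs}, who extend the converse to a jump-diffusion model with basis risk. In the absence of a terminal obligation they solve the system by an Ansatz that is affine in wealth. Their simulations indicate that the outcome is insensitive to the distribution of the jumps once mean and variance are fixed. Both findings concern one particular solution. To conclude that they describe how a time-consistent insurer behaves, one has to know that the system has no other solution.

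Uniqueness is known for notions of equilibrium in which later holdings do not react to a deviation, see \cite{czichowsky} and \cite{hjz}. For feedback strategies and costs that depend on the initial time, \cite{lmw1} prove uniqueness in uniformly elliptic diffusion models, and \cite{lmw2} give a model with two classical solutions when ellipticity is dropped. These two papers cover neither jumps nor the variance criterion. Multiple equilibria are also familiar from problems with infinite horizon \citep{ks,el}, and from games with Poisson revision times and history-dependent strategies \citep{kk}.

We consider one risky asset whose return is a L\'evy process with moments of all orders, and an independent Gaussian basis risk with deterministic volatility $\sigma$. Strategies are smooth bounded functions of time and surplus in the sense of Definition \ref{def_adm}. Our first contribution is a uniqueness criterion in terms of the characteristic exponent (Theorem \ref{thm_unique}). It covers every such market with a Brownian part. Secondly, and this is our main result, we construct further equilibria for a class of pure-jump markets and a suitable $\sigma$ (Theorem \ref{thm_non}). They are classical solutions of the extended HJB system up to and including the terminal date, and outside a short final period they are strictly better than the affine solution. Thirdly, the two theorems fit together without a gap for pure-jump returns whose L\'evy density is $|z|^{-1-\alpha}$ times a tempering function (Theorem \ref{thm_class}). Apart from two degenerate cases, uniqueness for all $\sigma$ is lost when the index of \cite{bg} falls below $1/2$. Thus the affine solution is robust to the distribution of the jumps, but the set of equilibria is not.

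The value $1/2$ has a simple heuristic explanation. Suppose the value function has a small ripple of frequency $k$ in the surplus. Because the asset drifts between jumps, the insurer responds by changing its holding, by an amount of order $k$ times the ripple. This produces a ripple in the expected terminal wealth. That ripple changes the variance caused by a jump, and so feeds back into the value function. Backwards in time, the loop amplifies at a rate of order $k^{1/2}$, whereas small jumps smooth at a rate of order $k^{\alpha}$.

Instability alone does not give a second solution, since the terminal data contain no ripple. We let a ripple of frequency $K$ grow, damp it by the basis risk, and show that its self-interaction leaves a much smaller ripple from which frequency $\sqrt K$ can grow. Infinitely many such stages fit into a short period before maturity. Cascades from high to low frequencies are a known source of non-uniqueness in fluid mechanics, see \cite{cp}, \cite{cdp} and \cite{hqsz}. The last paper also passes to the limit along finite cascades. The control of the nonlinearity within one stage follows the bootstrap method of \cite{gs}.

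The results have limits. The volatility in Theorem \ref{thm_non} is specially built near maturity, and the improvement we construct is very small. We do not decide uniqueness below the threshold when $\sigma\equiv0$. The uniqueness theorem does not cover non-smooth strategies, or strategies that depend on state variables other than the surplus.

Section 2 describes the market. Section 3 derives the extended HJB system and expands it around the affine solution. Section 4 treats uniqueness and Section 5 non-uniqueness. Section 6 contains the classification and examples. A parabolic estimate is proved in the Appendix.

\medskip
\textbf{Notation.} For a scalar or vector valued function $f$ on $\R$, let $\|f\|_n:=\max_{j\le n}\sup|f^{(j)}|$. By \emph{interpolation} we mean the Landau-Kolmogorov inequality $\|f\|_j\le C\|f\|_i^{1-t}\|f\|_n^{t}$, where $j=(1-t)i+tn$ and $t\in[0,1]$. We write $\langle k\rangle:=\max\{1,|k|\}$. The letter $C$ denotes positive constants that may change from line to line.

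\section{Model Setup}

Fix a horizon $T>0$. Let $R$ be a L\'evy process and $\bar W$ an independent Brownian motion. We write $\E[e^{i\xi R_t}]=e^{t\psi(\xi)}$ with
\[
\psi(\xi)=i\mu\xi-\tfrac12\sigma_R^2\xi^2+\int(e^{i\xi z}-1-i\xi z)\,\nu(dz),
\qquad \Sigma:=\sigma_R^2+\int z^2\,\nu(dz).
\]
So $\mu$ and $\Sigma$ are the mean and the variance of $R_1$. The following is in force throughout.

\begin{assumption}\label{ass_mom}
We have $\mu>0$, $\Sigma>0$ and $\int|z|^n\,\nu(dz)<\infty$ for all $n\ge2$.
\end{assumption}

The process $R$ is the cumulative excess return of the risky asset. Amounts are measured in time-$T$ money, so the interest rate does not appear. The price of the asset is positive if $\nu$ is carried by $(-1,\infty)$, but we do not need this.

A \emph{volatility profile} is a continuous function $\sigma:[0,T]\to[0,\infty)$. It defines the mortality index $H$ by $dH_t=\sigma(t)\,d\bar W_t$. The terminal obligation is $\beta H_T$ with $\beta\in\{0,1\}$. If $\beta=1$, then $H$ is the best estimate of an unhedgeable liability, and it is natural for $\sigma$ to vanish at maturity. If $\beta=0$, there is no obligation, and $H$ is merely a weighted sum of observed mortality shocks. In that case it is a sunspot in the sense of \cite{cs}, and $\sigma$ is no part of the payoff. In both cases we denote the portfolio value by $P$ and call $X:=P-H$ the \emph{surplus}.

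\begin{definition}\label{def_adm}
Let $\cU$ be the set of functions on $[0,T]\times\R$ whose derivatives of every order $n\ge0$ in the second variable exist and are bounded and jointly continuous. An \emph{admissible rule} is a function $u\in\cU$. Its portfolio process solves
\begin{equation}\label{eq_sde}
dP_t=u(t,X_{t-})\,dR_t .
\end{equation}
\end{definition}

Since $u$ is bounded and Lipschitz in $x$, equation \eqref{eq_sde} has a unique strong solution, and this solution has moments of all orders.

\section{Optimization Problem}

Let $\gamma>0$ and $Z:=P_T-\beta H_T$. For the initial state $(P_t,H_t)=(p,h)$ put
\[
g_u:=\E_{t,p,h}[Z],\qquad F_u:=\E_{t,p,h}\big[Z-\tfrac\gamma2Z^2\big],
\]
\[
J(t,p,h,u):=\E_{t,p,h}[Z]-\tfrac\gamma2\Var_{t,p,h}[Z]=F_u+\tfrac\gamma2g_u^2 .
\]

\begin{definition}\label{def_eq}
A rule $u\in\cU$ is an \emph{equilibrium} if, for all $t<T$, all $p,h\in\R$ and all $\tilde u\in\cU$,
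\begin{equation}\label{eq_def}
\liminf_{\epsilon\downarrow0}\frac{J(t,p,h,u)-J(t,p,h,u_\epsilon)}{\epsilon}\ge0,
\end{equation}
where $u_\epsilon$ follows $\tilde u$ on $[t,t+\epsilon)$ and $u$ afterwards.
\end{definition}

The affine Ansatz leads to the constant rule $u_0:=\mu/(\gamma\Sigma)$. Multiplying $P$, $H$, $u$ and $\sigma$ by $\gamma$ reduces the problem to $\gamma=1$. We make this normalization from now on, so $u_0=\mu/\Sigma$.

We use the time to maturity $\tau:=T-t$, the surplus $x:=p-h$, and $\kappa(\tau):=\sigma(T-\tau)^2/2$. Given $u\in\cU$, define $w=(a,b)$ by
\begin{align}\label{eq_ab}
\begin{split}
g_u(t,p,h)&=p-\beta h+\mu u_0\tau+a(\tau,x),\\
J(t,p,h,u)&=p-\beta h+\tfrac12\mu u_0\tau-\beta\int_0^\tau\kappa(s)\,ds+b(\tau,x).
\end{split}
\end{align}
Thus $a$ and $b$ are the gains over the rule $u_0$ in expectation and in value. For a holding $y\in\R$ we need three operators:
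\begin{align*}
L^yf&:=\mu yf'+\tfrac12\sigma_R^2y^2f''+\int\big(f(x+yz)-f(x)-yzf'(x)\big)\,\nu(dz),\\
G^yf&:=\sigma_R^2yf'+\int z\big(f(x+yz)-f(x)\big)\,\nu(dz),\\
\Gamma^yf&:=\sigma_R^2y^2(f')^2+\int\big(f(x+yz)-f(x)\big)^2\,\nu(dz).
\end{align*}
Suppressing the dependence on $w$ and $x$, we set
\[
\Xi(y):=-\tfrac12\Sigma(y-u_0)^2+\Xi_1(y)+\Xi_2(y),\qquad
\Xi_1(y):=L^yb-yG^ya,\qquad \Xi_2(y):=-\tfrac12\Gamma^ya .
\]
With $u=u(T-\tau,x)$, the extended HJB system reads
\begin{align}\label{eq_hjb}
\begin{split}
a_\tau&=\kappa a_{xx}+L^ua+\mu(u-u_0),\\
b_\tau&=\kappa\,(b_{xx}-2\beta a_x-a_x^2)+\Xi(u),\\
\Xi(u)&=\max_{y\in\R}\Xi(y),\qquad a(0,\cdot)=b(0,\cdot)=0 .
\end{split}
\end{align}
The next statement is the version, for our class of rules, of the sufficiency and necessity theorems of \cite{bkm}, \cite{lindensjo} and \cite{bs}.

\begin{proposition}\label{prop_hjb}
A rule $u\in\cU$ is an equilibrium if and only if \eqref{eq_hjb} holds for some $a,b$ with $a,b,a_\tau,b_\tau\in\cU$. These functions are then given by \eqref{eq_ab}. In particular, $u_0$ is an equilibrium.
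\end{proposition}

\begin{proof}
Let $\cA^y$ be the space-time generator of $(P,H)$ under the holding $y$. Let $g$ and $V$ be the right-hand sides of \eqref{eq_ab} for some regular $a,b$, and put $F:=V-g^2/2$. Then
\[
\cA^yg^2-2g\cA^yg=\Sigma y^2+2yG^ya+\Gamma^ya+2\kappa(\beta+a_x)^2,
\]
and consequently
\begin{align}\label{eq_id}
\begin{split}
\cA^yg&=-a_\tau+\kappa a_{xx}+L^ya+\mu(y-u_0),\\
\cA^yF+g\cA^yg&=-b_\tau+\kappa\,(b_{xx}-2\beta a_x-a_x^2)+\Xi(y).
\end{split}
\end{align}
So the first two lines of \eqref{eq_hjb} say that $\cA^ug=\cA^uF=0$. By It\^o's formula, a regular solution of these two lines with zero initial value satisfies $g=g_u$ and $F=F_u$.

Conversely, let $u\in\cU$. We have $Z-(p-\beta h)=X_T-x+(1-\beta)(H_T-H_t)$, which depends on $(p,h)$ only through $x$. This random variable is smooth in $x$. It and its $x$-derivatives are bounded and continuous functions of $(t,x)$ with values in $L^n$, for every finite $n$ \citep[Section 3]{kunita}. Hence \eqref{eq_ab} defines $a,b\in\cU$. The Markov property and It\^o's formula give the backward equations $\cA^ug_u=\cA^uF_u=0$, and these show that $a_\tau,b_\tau\in\cU$.

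Finally, let $y:=\tilde u(t,x)$. Dynkin's formula gives $g_{u_\epsilon}=g_u+\epsilon\cA^yg_u+o(\epsilon)$, and likewise for $F$. By \eqref{eq_id}, the quotient in \eqref{eq_def} tends to $\Xi(u(t,x))-\Xi(y)$. So \eqref{eq_def} is the maximum condition in \eqref{eq_hjb}.
\end{proof}

We now expand \eqref{eq_hjb} around $w=0$. Put $\chi(\xi):=-i\psi'(\xi)-\mu$. The operators $L^y$ and $G^y$ multiply $e^{ikx}$ by $\psi(yk)$ and $\chi(yk)$. Define
\[
M(\xi):=\begin{pmatrix}\psi-u_0(\xi\chi)'&\xi\psi'\\-u_0\chi&\psi\end{pmatrix},
\qquad E_{21}:=\begin{pmatrix}0&0\\1&0\end{pmatrix},
\qquad v:=\frac{\Xi_1'(u_0)}{\Sigma}.
\]
The function $v$ is the first-order change in the holding. With $\xi=u_0k$, its Fourier transform is given by
\begin{equation}\label{eq_v}
\mu\hat v(k)=\xi\psi'(\xi)\,\hat b(k)-u_0(\xi\chi)'(\xi)\,\hat a(k).
\end{equation}

\begin{lemma}\label{lem_exp}
There is $\delta_0\in(0,1]$ such that for smooth $w$ with $\|w\|_2\le\delta_0$, the function $\Xi$ has a unique maximizer $U[w](x)$, which is smooth in $x$. With $u=U[w]$, the first two lines of \eqref{eq_hjb} become
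\begin{equation}\label{eq_w}
w_\tau=\kappa w_{xx}+\cN(w),\qquad \cN(w)=\cN_1w+\cQ(w).
\end{equation}
Here $\cN_1$ is the Fourier multiplier $M(u_0k)-2i\beta\kappa kE_{21}$, and
\begin{equation}\label{eq_Q}
\|\cQ(w)\|_0\le C\|w\|_2^2,\qquad \|\cQ(w)-\cQ_2(w)\|_0\le C\|w\|_3^3 .
\end{equation}
The quadratic map $\cQ_2=(\cQ_2^a,\cQ_2^b)$ is bounded from $\|\cdot\|_2$ to $\|\cdot\|_0$ and is given by
\begin{align}\label{eq_Q2}
\begin{split}
\cQ_2^a&=v\,\partial_yL^ya\big|_{y=u_0}+u_0v\,\Xi_1''(u_0)+u_0\Xi_2'(u_0),\\
\cQ_2^b&=\tfrac12\Sigma v^2+\Xi_2(u_0)-\kappa a_x^2 .
\end{split}
\end{align}
The constants depend on $\kappa$ only through an upper bound for it.
\end{lemma}

\begin{proof}
Taylor's formula gives $\Xi(y)\le-\frac12\Sigma(y-u_0)^2+C(1+y^2)\|w\|_2$ and $\Xi(u_0)\ge-C\|w\|_2$. For small $\delta_0$ the maximum is therefore attained, and only in $|y-u_0|<1$. On this interval, differentiation under the integral sign gives
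\[
|\partial_y^jL^ya|+|\Xi_1^{(j)}|\le C\|w\|_2,\quad |\Xi_2^{(j)}|\le C\|w\|_2^2\quad(j\le2),\qquad |\Xi_1'''|\le C\|w\|_3 .
\]
So $\Xi''\le-\Sigma/2$ there, the maximizer $U$ is unique, and the implicit function theorem applies. Expanding the first order condition $\Sigma(U-u_0)=\Xi_1'(U)+\Xi_2'(U)$ yields first $U-u_0=v+O(\|w\|_2^2)$, and then
\[
U-u_0=v+\Sigma^{-1}\big(v\,\Xi_1''(u_0)+\Xi_2'(u_0)\big)+O(\|w\|_3^3).
\]
In the same way,
\begin{align*}
L^Ua&=L^{u_0}a+v\,\partial_yL^ya\big|_{y=u_0}+O(\|w\|_2^3),\\
\Xi(U)&=\Xi_1(u_0)+\tfrac12\Sigma v^2+\Xi_2(u_0)+O(\|w\|_2^3).
\end{align*}
Insert these expansions into \eqref{eq_hjb}, and use \eqref{eq_v} for the linear part.
\end{proof}

\section{Uniqueness}

Let $\Lambda(\xi)$ be the largest real part of an eigenvalue of $M(\xi)$, and let $\Psi:=-\re\psi\ge0$.

\begin{theorem}\label{thm_unique}
Let Assumption \ref{ass_mom} hold and let $\beta\in\{0,1\}$. Then $u_0$ is the only equilibrium in $\cU$ in each of the following cases.
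\begin{enumerate}[(i)]
\item The volatility profile is arbitrary, and for some $C_0>0$,
\begin{equation}\label{eq_spec}
\Lambda(\xi)\le C_0-|\psi'(\xi)|^2/C_0\qquad\text{for all }\xi\in\R .
\end{equation}
\item The volatility profile is strictly positive on $[0,T]$.
\end{enumerate}
Condition \eqref{eq_spec} holds if $\Psi(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$, and in particular if $\sigma_R>0$.
\end{theorem}

When $\psi'$ is bounded, \eqref{eq_spec} is the classical Petrovskii condition that $\Lambda$ be bounded above. We prepare the proof with some bounds on $\Lambda$. The eigenvalues of $M$ are
\begin{equation}\label{eq_eig}
\psi-\tfrac12u_0(\xi\chi)'\pm\Big(\tfrac14u_0^2\big((\xi\chi)'\big)^2-u_0\xi\psi'\chi\Big)^{1/2},
\end{equation}
so that
\begin{equation}\label{eq_Lam}
\Lambda\le-\Psi+u_0|(\xi\chi)'|+|u_0\xi\psi'\chi|^{1/2}.
\end{equation}
Since $\chi(\xi)=i\sigma_R^2\xi+\int z(e^{i\xi z}-1)\,\nu(dz)$, we have $|\chi'|\le\Sigma$, and the Cauchy-Schwarz inequality gives $|\chi|^2\le2\Sigma\Psi$. Hence, in every market,
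\begin{equation}\label{eq_gen}
|\psi'|^2\le C(1+\Psi),\qquad \Lambda\le C(1+|\xi|)-\Psi/2 .
\end{equation}

\begin{lemma}\label{lem_poly}
Assume (i) or (ii). Let $\Phi(\tau,s,k)$ be the fundamental matrix of
\[
\phi'=\big(M(u_0k)-\kappa k^2\Id-2i\beta\kappa kE_{21}\big)\phi .
\]
There is $t_0>0$ such that $\Phi$ and each of its $k$-derivatives are bounded by a polynomial in $|k|$, uniformly for $0\le\tau-s\le t_0$.
\end{lemma}

\begin{proof}
Put $\tilde M:=M(u_0k)-\frac12(\min\kappa)k^2\Id$ and $\tilde\kappa:=\kappa-\frac12\min\kappa\ge\kappa/2$. Let $\tilde\Lambda$ be the largest real part of an eigenvalue of $\tilde M$. By \eqref{eq_spec} in case (i), and by \eqref{eq_gen} in case (ii), we have $\tilde\Lambda\le C-|\psi'(u_0k)|^2/C$.

If $\lambda_1,\lambda_2$ are the eigenvalues of $\tilde M$, then
\[
e^{t\tilde M}=e^{t\lambda_1}\Id+(\tilde M-\lambda_1\Id)\int_0^te^{r\lambda_1+(t-r)\lambda_2}\,dr .
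\]
For $t\le T$ it follows that $|e^{t\tilde M}|\le C\langle k\rangle^2$ and
\[
|(e^{t\tilde M})_{12}|\le te^{t\tilde\Lambda}u_0|k|\,|\psi'(u_0k)|\le C\sqrt t\,|k| .
\]
Variation of constants gives
\[
\phi(\tau)=e^{-k^2\int_s^\tau\tilde\kappa}e^{(\tau-s)\tilde M}\phi(s)
-2i\beta k\int_s^\tau\kappa(r)e^{-k^2\int_r^\tau\tilde\kappa}e^{(\tau-r)\tilde M}E_{21}\phi(r)\,dr .
\]
Since $\int_s^\tau k^2\kappa(r)e^{-k^2\int_r^\tau\tilde\kappa}\,dr\le2$, the first component satisfies
\[
\sup|\phi_1|\le C\langle k\rangle^2|\phi(s)|+C\sqrt{t_0}\,\sup|\phi_1| .
\]
For small $t_0$ this bounds $\phi_1$, and the same formula then bounds $\phi_2$. All derivatives of $\psi$ grow at most polynomially. The claim for the $k$-derivatives therefore follows by differentiating the equation and applying variation of constants again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_unique}]
The last assertion follows from \eqref{eq_gen}. Let $u$ be an equilibrium and let $w$ be as in Proposition \ref{prop_hjb}. Let $\tau_1$ be the largest time such that $w=0$ on $[0,\tau_1]$, and suppose $\tau_1<T$. On a short interval after $\tau_1$, of length at most $t_0$, we have $\|w\|_2\le\delta_0$. There \eqref{eq_w} holds, and it shows that $\cQ(w)$ is bounded in every norm $\|\cdot\|_n$. By Lemma \ref{lem_poly},
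\[
w(\tau)=\int_{\tau_1}^\tau\Phi(\tau,s,-i\partial_x)\,\cQ(w(s))\,ds
\]
in the sense of tempered distributions.

Choose $n$ so large that $(1+k^2)^{-n}\Phi$ and its $k$-derivative are uniformly bounded in $L^2(\R)$. Its inverse Fourier transform is then bounded in $L^1$, so $\|\Phi(\tau,s,-i\partial_x)f\|_0\le C\|f\|_{2n}$. By interpolation and \eqref{eq_Q},
\[
\|\cQ(w)\|_{2n}\le C\|\cQ(w)\|_0^{3/4}\|\cQ(w)\|_{8n}^{1/4}\le C\|w\|_2^{3/2}\le C\|w\|_0\|w\|_6^{1/2}\le C\|w\|_0 .
\]
Gronwall's lemma gives $w=0$ beyond $\tau_1$, a contradiction. Hence $w\equiv0$ and $u=U[0]=u_0$.
\end{proof}

\section{Non-uniqueness}

If $\sigma_R=0$ and $\int|z|\,\nu(dz)<\infty$, we write
\[
m:=\int z\,\nu(dz),\qquad c:=\mu-m,\qquad \psi_0(\xi):=\int(e^{i\xi z}-1)\,\nu(dz).
\]
Thus $R_t$ is $ct$ plus the sum of its jumps, $\psi=ic\xi+\psi_0$, and $\chi=-m-i\psi_0'$.

\begin{assumption}\label{ass_non}
We have $\sigma_R=0$ and $\int|z|\,\nu(dz)<\infty$. There are $\omega\in\mathbb C$ and $\vartheta\in(0,\frac12]$ such that, as $\xi\to+\infty$,
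\[
\psi_0(\xi)=-\omega\xi^{1/2}+O(\xi^{1/2-\vartheta}),\qquad \psi_0^{(j)}(\xi)=O(\xi^{1/2-j})\quad(j=1,2,3).
\]
Moreover, $\mu|cm|>2\Sigma(\re\omega)^2$.
\end{assumption}

The value $\omega=0$ is allowed. In that case the last condition says only that $cm\ne0$.

\begin{theorem}\label{thm_non}
Let Assumptions \ref{ass_mom} and \ref{ass_non} hold, and let $\beta\in\{0,1\}$. Let $\sigma_*$ be a strictly positive volatility profile and let $\delta\in(0,T)$. There is a volatility profile $\sigma$ with
\[
\sigma=\sigma_*\text{ on }[0,T-\delta],\qquad 0<\sigma\le\sigma_*\text{ on }[0,T),\qquad\sigma(T)=0,
\]
for which there is a continuum of equilibria $u\in\cU$ that satisfy
\[
J(t,p,h,u)>J(t,p,h,u_0)\qquad\text{and}\qquad m\,\big(g_u(t,p,h)-g_{u_0}(t,p,h)\big)>0
\]
for all $t\le T-\delta$ and all $p,h\in\R$.
\end{theorem}

We first set up the norms and the linearized equation. Then we analyze a single stage of the cascade, and finally we join the stages.

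\subsection*{Norms and linearization}
We replace $w(\tau,x)$ by $w(\tau,x-cu_0\tau)$. This adds $-cu_0w_x$ to $\cN$, removes $ic\xi$ from the diagonal of $M$, and leaves $\cQ$ unchanged. In this section and in the Appendix, \eqref{eq_w} means the equation in this moving frame. Put $\kappa_*(\tau):=\sigma_*(T-\tau)^2/2$. All functions $\kappa$ below are bounded by $\max\kappa_*$.

Let $K_0$ be an integer, which will be taken large. We work with smooth real functions of period $2\pi/K_0$, written $f=\sum_k\hat f(k)e^{ikx}$. All frequencies range over $K_0\Z$. Constants may depend on the market and on $T,\delta,\sigma_*$, but not on $K_0$. For $w=(a,b)$ put
\[
Y(k):=\big(\hat a(k),\,\langle k\rangle^{1/2}\hat b(k)\big),\qquad [w]:=\sup_k\,\langle k\rangle^{-1/2}|Y(k)| .
\]
Then $[w]\le C\|w\|_0$. Splitting the Fourier series at $|k|=B\ge1$ gives
\begin{equation}\label{eq_split}
\|w\|_0\le C\big(B^{3/2}[w]+B^{-1}\|w\|_2\big),\qquad \|w\|_2\le C\big(B^{7/2}[w]+B^{-3}\|w\|_6\big).
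\end{equation}
The following lemma is proved in the Appendix, where $\delta_0$ is decreased if necessary.

\begin{lemma}\label{lem_par}
For $\|w\|_2\le\delta_0$ and $n\ge0$ we have $\|\cN(w)\|_n\le C_n\|w\|_{n+1}$. Suppose further that $\kappa$ is continuous and $\kappa\ge\kappa_-$ for some $\kappa_-\in(0,1]$.
\begin{enumerate}[(i)]
\item From smooth periodic data with $\|w(s_0)\|_2\le\delta_0/2$, equation \eqref{eq_w} has a unique local solution that is smooth in $x$ and has the same period. It can be continued as long as $\|w\|_2\le\delta_0/2$. Solutions obeying this bound depend continuously on their data in $\|\cdot\|_1$.
\item For each $n\ge2$ there is $C_n$, independent of $\kappa_-$, such that these solutions satisfy
\[
\|w(\tau)\|_n\le C_n\kappa_-^{-C_n}\Big(e^{-(\tau-s_0)/\kappa_-}\|w(s_0)\|_n+\sup_{s_0\le s\le\tau}[w(s)]\Big).
\]
\end{enumerate}
\end{lemma}

From now on, $\Phi(\tau,s,k)$ is the fundamental matrix of the linearized equation $w_\tau=\kappa w_{xx}+\cN_1w$ in the variables $Y(k)$. It is the identity for $k=0$, and negative frequencies follow from positive ones by conjugation. For $k\ge K_0$, Assumption \ref{ass_non} shows that the matrix of this equation is
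\begin{equation}\label{eq_mat}
k^{1/2}\Omega-\kappa k^2\Id+O\big(k^{1/2-\vartheta}+\kappa k^{3/2}\big),\qquad
\Omega:=\begin{pmatrix}-\omega\sqrt{u_0}&icu_0\\ mu_0&-\omega\sqrt{u_0}\end{pmatrix}.
\end{equation}
Let $\eta$ be the root of $\eta^2=icmu_0^2$ with $\re\eta>0$. Then $\re\eta=u_0\sqrt{|cm|/2}$, and $c\im\eta$ has the sign of $m$. The matrix $\Omega$ has the eigenvalues $-\omega\sqrt{u_0}\pm\eta$, with eigenvectors $e_\pm:=(1,\pm\eta/(icu_0))$. Put
\[
\Lambda_0:=\eta-\omega\sqrt{u_0},\qquad \lambda:=\re\Lambda_0 .
\]
The last condition in Assumption \ref{ass_non} gives $\lambda>0$. Using the Euclidean norm of the coordinates in the basis $e_\pm$, we obtain
\begin{align}\label{eq_Ups}
\begin{split}
|\Phi(\tau,s,k)|&\le C\exp\int_s^\tau\Upsilon(\kappa(s'),k)\,ds',\\
\Upsilon(\kappa,k)&:=\lambda k^{1/2}+Ck^{1/2-\vartheta}-\kappa\,(k^2-Ck^{3/2}).
\end{split}
\end{align}
If $K_0$ is large, then for all $k\ge K_0$,
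\begin{equation}\label{eq_Ups2}
\Upsilon\le\tfrac54\lambda k^{1/2}-\tfrac34\kappa k^2,\qquad \partial_\kappa\Upsilon\le-\tfrac34k^2 .
\end{equation}

\subsection*{One stage}
Let $K_i:=K_0^{2^i}$. For a frequency $K$ of this form define
\[
\ell:=(\log K)^2,\qquad \kappa_K:=\tfrac14\lambda K^{-3/2},\qquad r(k):=\lambda k^{1/2}-\kappa_Kk^2 .
\]
We have $r(k)=\lambda K^{1/2}\varphi(k/K)$ with $\varphi(s)=s^{1/2}-s^2/4$, and $\varphi$ has its unique maximum at $s=1$. So the largest growth rate is $r_K:=r(K)=\frac34\lambda K^{1/2}$. Put
\[
T_K:=7\ell/r_K,\qquad \bar T_K:=T_K+1/K .
\]
For $K=K_i$ with $i\ge1$, the \emph{stage at frequency $K$} is equation \eqref{eq_w} on $[0,\bar T_K]$ with the following $\kappa$. It equals $\kappa_K$ on $[0,T_K]$, and it increases linearly to $\kappa_{\sqrt K}$ on the \emph{ramp} $[T_K,\bar T_K]$.

We write $f\preceq g$ for $f\le K^Cg$. The symbol $o(\cdot)$ refers to $K_0\to\infty$. Both are uniform over the stages and over the initial data considered. Note that any fixed positive power of $e^{-\ell}$ decays faster than every power of $K$.

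\begin{lemma}\label{lem_lin}
For large $K_0$, the following hold on the stage at frequency $K$.
\begin{enumerate}[(a)]
\item $|\Phi(\tau,s,k)|\le Ce^{r_K(\tau-s)}$ for all $k$, and $|\Phi(\tau,s,k)|\le C$ for $|k|>4K$.
\item $|\Phi(\tau,0,k)|\le C$ for all $k$ if $\tau\ge T_K+1/(2K)$.
\item $\Phi(\tau,s,k)=\Id+o(1)$ for $|k|\le4\sqrt K$.
\item $\Phi(\tau,0,k)=e^{\tau(k^{1/2}\Omega-\kappa_Kk^2\Id)}+o(1)e^{\tau r(k)}$ for $0<k\le4K$ and $\tau\le T_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<k\le4K$ and $\kappa=\kappa_K$, the error term in \eqref{eq_mat} is $O(K^{1/2-\vartheta})$, and $K^{1/2-\vartheta}\bar T_K=o(1)$. Variation of constants gives (d). Since $\Upsilon$ decreases in $\kappa$, the same observation and \eqref{eq_Ups} give (a) for $k\le4K$. For $k>4K$ we have $\kappa k^2\ge2\lambda k^{1/2}$, so $\Upsilon<0$ by \eqref{eq_Ups2}. This completes (a).

In (b), for $k\le K^{9/10}$ the exponent in \eqref{eq_Ups} is at most $CK^{9/20}\bar T_K=o(1)$. For larger $k$ we use $\int_0^\tau(\kappa-\kappa_K)\ge K^{-7/4}/C$ and the second bound in \eqref{eq_Ups2}. The exponent is then at most $7\ell+1-K^{1/20}/C<0$.

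In (c), the matrix \eqref{eq_mat} is $O(K^{1/4})$, and $K^{1/4}\bar T_K=o(1)$.
\end{proof}

The next definition describes the data with which a stage begins. At the frequencies that matter, $a$ looks like a small periodic array of point masses and $b$ is smaller still. The number $\delta_1\in(0,1)$ is fixed in the proof of Proposition \ref{prop_stage}, and the constants $C$ do not depend on it.

\begin{definition}\label{def_seed}
A function $w=(a,b)$ with mean $\rho:=\hat a(0)\neq0$ has \emph{level} $\theta:=\ell^{-1}\log(1/|\rho|)$ at frequency $K$. It is a \emph{$K$-seed} if
\[
\tfrac{15}2\le\theta\le\tfrac{17}2,\qquad \|w\|_6\le e^{-7\ell},\qquad |Y(k)-(\rho,0)|\le\delta_1|\rho|\quad\text{for }|k|\le4K .
\]
\end{definition}

\begin{proposition}\label{prop_stage}
If $\delta_1$ is small and $K_0$ is large, then the solution starting from a $K$-seed exists on the whole stage at frequency $K$. Put $\ve:=|\rho|e^{7\ell}\in[e^{-3\ell/2},e^{-\ell/2}]$. Then $\|w\|_6\preceq\ve$ throughout the stage. At the time $\bar T_K$, with $\rho':=\hat a(0)$,
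\begin{gather}
\|w\|_6\preceq\ve^2,\qquad \sgn(m)\rho'\ge\ve^2,\qquad \hat b(0)\ge\ve^2,\label{eq_end}\\
|Y(j)-(\rho',0)|\le\delta_1|\rho'|\qquad\text{for }|j|\le4\sqrt K .\label{eq_flat}
\end{gather}
\end{proposition}

\begin{proof}
Let $w^\circ=(a^\circ,b^\circ)$ solve the linearized equation, starting from the part of the seed with $|k|\le4K$. Let $Y^\circ$ and $v^\circ$ be the quantities $Y$ and $v$ formed from $w^\circ$.

\medskip\noindent
\textsc{Step 1:} We show that $w$ stays close to $w^\circ$.

Put $E(\tau):=\ve\exp\big(\frac23r_K(\tau-T_K)\big)$. On the stage we have $e^{-7\ell}\le E(\tau)\le C\ve$ and $|\rho|e^{r_K\tau}\le CE(\tau)$. Lemma \ref{lem_lin}(a) gives $[w^\circ]\le CE$ and $\|w^\circ\|_6\preceq\ve$. Together with \eqref{eq_Q} it also gives
\begin{equation}\label{eq_duh}
[w(\tau)-w^\circ(\tau)]\le Ce^{-7\ell}+C\int_0^\tau e^{r_K(\tau-s)}\|w(s)\|_2^2\,ds .
\end{equation}
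Suppose that $[w]\le KE$ on $[0,\tau]$. Lemma \ref{lem_par}(ii) with $\kappa_-=\kappa_K$ yields $\|w(s)\|_6\preceq E(s)$ there. Since $E^2$ grows at the rate $\frac43r_K>r_K$, the integral in \eqref{eq_duh} is $\preceq E(\tau)^2$. Hence $[w(\tau)]\le CE(\tau)\le KE(\tau)/2$. By continuity, the solution exists on the whole stage and satisfies
\begin{equation}\label{eq_close}
\|w\|_6\preceq\ve,\qquad [w-w^\circ]\preceq\ve^2 .
\end{equation}

On the second half of the ramp, Lemma \ref{lem_lin}(b) gives $[w^\circ]\le C|\rho|$, and so $[w]\preceq\ve^2$. Apply Lemma \ref{lem_par}(ii) on that half. The exponential factor is $\exp(-2\sqrt K/\lambda)\le\ve$, which proves the first claim in \eqref{eq_end}.

By \eqref{eq_close} and \eqref{eq_split} with $B=\ve^{-1/7}$, we have $\|w-w^\circ\|_2\preceq\ve^{10/7}$. Lemma \ref{lem_exp} then gives
\begin{equation}\label{eq_Qerr}
\|\cQ(w)-\cQ_2(w^\circ)\|_0\preceq\ve^{17/7}.
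\end{equation}

\medskip\noindent
\textsc{Step 2:} We describe $w^\circ$ on $[0,T_K]$.

Let $\cH:=L^2([0,T_K]\times K_0\Z)$, with counting measure in $k$ and with inner product $(\cdot,\cdot)$, linear in its first argument. Define
\[
f(\tau,k):=\frac\rho2\exp\big(\tau(\Lambda_0k^{1/2}-\kappa_Kk^2)\big)\mathbf 1_{\{0<k\le4K\}},\qquad I:=\|f\|_\cH^2 .
\]
The term $k=K$ alone shows that
\begin{equation}\label{eq_I}
I\ge\ve^2/(C\sqrt K).
\end{equation}
For each fixed $d>0$ there is $d'>0$ such that $|f|\le\ve e^{-d'\ell}$ outside the set
\begin{equation}\label{eq_conc}
\{\tau\ge T_K/2,\ |k-K|\le dK\}.
\end{equation}
So the complement of this set contributes $o(I)$ to $I$.

Let $S_j$ be the unitary shift $(S_jf)(\tau,k):=f(\tau,k-j)$, where $|j|\le4\sqrt K$. For $|k-K|\le K/2$ we have $S_jf/f=\exp O(T_K|j|K^{-1/2})=1+o(1)$. Therefore
\begin{equation}\label{eq_shift}
\|S_jf-f\|_\cH=o(\sqrt I).
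\end{equation}

Since $(1,0)=(e_++e_-)/2$, the $e_+$-coordinate of $Y(0,k)$ for $0<k\le 4K$ is $\zeta_k\rho/2$ with $|\zeta_k-1|\le C\delta_1$. Put $\tilde f:=\zeta f$. For small $\delta_1$ we have $I/2\le\|\tilde f\|_\cH^2\le2I$. By \eqref{eq_shift}, applied to $j$ and $-j$,
\begin{align}\label{eq_auto}
\begin{split}
(\tilde f,S_j\tilde f)&=\|\tilde f\|_\cH^2+\big(\tilde f-f,(S_j-\Id)(\tilde f-f)\big)+o(I)\\
&=\|\tilde f\|_\cH^2+O(\delta_1^2I)+o(I).
\end{split}
\end{align}
The error is quadratic in $\delta_1$, and this is what prevents errors from accumulating from stage to stage.

On the set \eqref{eq_conc} with $d<1$, the evolution of the $e_-$-coordinate is smaller than that of the $e_+$-coordinate by the factor $\exp(-2\tau k^{1/2}\re\eta)=o(1)$. By Lemma \ref{lem_lin}(d) we thus have, for $k>0$,
\[
|Y^\circ|\le C|f|,\qquad Y^\circ=\tilde fe_++o_\cH,
\]
where $o_\cH$ stands for terms of norm $o(\sqrt I)$ in $\cH$. By \eqref{eq_v}, $\mu\hat v^\circ=icu_0k^{1/2}Y_2^\circ+O(|Y^\circ|)$. As $d$ in \eqref{eq_conc} is arbitrary, we may replace $k$ by $K$ in the prefactors. For $k>0$ this gives
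\begin{equation}\label{eq_packet}
\mu\hat v^\circ=K^{1/2}(\eta\tilde f+o_\cH),\qquad \widehat{a_x^\circ}=K(i\tilde f+o_\cH).
\end{equation}

\medskip\noindent
\textsc{Step 3:} We compute the low frequencies of $\cQ_2(w^\circ)$.

For real functions $\phi_1,\phi_2$ we have $\int_0^{T_K}\widehat{\phi_1\phi_2}(j)\,d\tau=(\hat\phi_1,S_j\hat\phi_2)$. The functions $v^\circ$ and $a_x^\circ$ have mean zero, and their negative frequencies are the conjugates of \eqref{eq_packet}. Terms in this inner product that pair a positive with a negative frequency involve only $|k|\le4\sqrt K$, so they are negligible by \eqref{eq_conc}. For $|j|\le4\sqrt K$ we obtain
\begin{align}\label{eq_main}
\begin{split}
\int_0^{T_K}c\,\widehat{v^\circ a_x^\circ}(j)\,d\tau&=K^{3/2}\big(A\,(\tilde f,S_j\tilde f)+o(I)\big),\qquad A:=\frac{2c\im\eta}{\mu},\\
\int_0^{T_K}\tfrac12\Sigma\,\widehat{(v^\circ)^2}(0)\,d\tau&=K\Big(\frac{\Sigma|\eta|^2}{\mu^2}\|\tilde f\|_\cH^2+o(I)\Big).
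\end{split}
\end{align}
The constant $A$ is nonzero and has the sign of $m$.

It remains to bound the other terms of \eqref{eq_Q2}. None of them involves the zero frequency of $w^\circ$. Put $D(\tau):=\sum_{k\ne0}|Y^\circ(\tau,k)|^2$. By Assumption \ref{ass_non}, the Fourier coefficients of
\[
v^\circ,\qquad a_x^\circ,\qquad \partial_yL^ya^\circ\big|_{y=u_0}-ca_x^\circ,\qquad \Xi_1''(u_0)
\]
are bounded by $C|Y^\circ|$ times $K^{1/2}$, $K$, $K^{1/2}$ and $1$, respectively. For the last function we used that its coefficient is $k^2\psi''\hat b^\circ-(2k\chi'+u_0k^2\chi'')\hat a^\circ$. The quadratic map $\Gamma^y$ has the bilinear symbol $\psi_0(y(k+k'))-\psi_0(yk)-\psi_0(yk')$. At $y=u_0$, this symbol and its $y$-derivative are $O(K^{1/2})$ for $|k|,|k'|\le4K$. By the Cauchy-Schwarz inequality, every Fourier coefficient of the following functions obeys the stated bound:
\begin{align*}
cv^\circ a_x^\circ&:\ CK^{3/2}D, & \cQ_2^a(w^\circ)-cv^\circ a_x^\circ&:\ CKD,\\
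\tfrac12\Sigma(v^\circ)^2&:\ CKD, & \cQ_2^b(w^\circ)-\tfrac12\Sigma(v^\circ)^2&:\ C(K^{1/2}+\kappa K^2)D .
\end{align*}

On $[0,T_K]$ we have $\kappa K^2\le CK^{1/2}$ and $\int D\le CI$. On the ramp we have $\kappa K^2\le CK^{5/4}$ and, by Lemma \ref{lem_lin}(a),
\[
D\le C\sum_k|f(T_K,k)|^2\le Cr_KI .
\]
The last inequality holds because $|f(\tau,k)|\ge|f(T_K,k)|e^{-r_K(T_K-\tau)}$. So the integral of $D$ over the ramp is at most $CK^{-1/2}I$.

Consequently, everything not included in \eqref{eq_main} contributes $o(K^{3/2}I)$ to the time integral of a coefficient of $\cQ_2^a(w^\circ)$, and $o(KI)$ to that of $\cQ_2^b(w^\circ)$. The time integrals of the absolute values of these coefficients are $O(K^{3/2}I)$ and $O(KI)$. By \eqref{eq_Qerr} and \eqref{eq_I}, the same statements hold for the two components $\cQ^a,\cQ^b$ of $\cQ(w)$.

\medskip\noindent
\textsc{Step 4:} We conclude.

For $|j|\le4\sqrt K$, variation of constants gives
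\[
Y(\bar T_K,j)=\Phi(\bar T_K,0,j)Y(0,j)+\int_0^{\bar T_K}\Phi(\bar T_K,s,j)\big(\widehat{\cQ^a}(j),\langle j\rangle^{1/2}\widehat{\cQ^b}(j)\big)\,ds .
\]
The first term is $O(|\rho|)=o(I)$, and $\langle j\rangle^{1/2}K=o(K^{3/2})$. Lemma \ref{lem_lin}(c), Step 3 and \eqref{eq_auto} therefore yield
\[
Y(\bar T_K,j)=K^{3/2}\Big(\big(A\|\tilde f\|_\cH^2,\,0\big)+O(\delta_1^2I)+o(I)\Big).
\]
Fix $\delta_1$ so small that the term $O(\delta_1^2I)$ is at most $\delta_1|A|I/10$, and then take $K_0$ large. Since $\|\tilde f\|_\cH^2\ge I/2$, we obtain $\sgn(m)\rho'\ge|A|K^{3/2}I/3$ and \eqref{eq_flat}. At $j=0$ the matrix $\Phi$ is exactly the identity, so the second line of \eqref{eq_main} gives $\hat b(\bar T_K,0)\ge KI/C$. The remaining claims in \eqref{eq_end} now follow from \eqref{eq_I}.
\end{proof}

\subsection*{Joining the stages}

\begin{proof}[Proof of Theorem \ref{thm_non}]
Write $\ell_i:=(\log K_i)^2$, so that $\ell_{i-1}=\ell_i/4$. The proof has five steps.

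\medskip\noindent
\textsc{Step 1:} We define the volatility profile.

Put $\tau_i:=\sum_{n>i}\bar T_{K_n}$. Then $\tau_i\downarrow0$, and $\tau_0+1/K_1\le\delta/2$ for large $K_0$. For $i\ge1$, let $\kappa$ on $[\tau_i,\tau_{i-1}]$ be that of the stage at frequency $K_i$, shifted in time. For $\tau=\tau_0+s/K_1$ with $s\in[0,1]$, let $\kappa(\tau):=(1-s)\kappa_{K_0}+s\kappa_*(\tau)$. After that let $\kappa:=\kappa_*$. With $\kappa(0):=0$, the function $\kappa$ is continuous. If $K_0$ is so large that $\kappa_{K_0}\le\min\kappa_*$, then $\sigma(t):=\sqrt{2\kappa(T-t)}$ has the stated properties.

\medskip\noindent
\textsc{Step 2:} We show that for each $N\ge1$ there is a solution $w^N$ on $[\tau_N,\tau_0]$ such that $w^N(\tau_i)$ is a $K_i$-seed for $1\le i\le N$.

At the time $\tau_N$, start from the family of $K_N$-seeds
\begin{equation}\label{eq_start}
\Big(e^{-\theta_N\ell_N}\sum_{|k|\le4K_N}e^{ikx},\ 0\Big),\qquad \theta_N\in[\tfrac{15}2,\tfrac{17}2].
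\end{equation}
Let $i\ge2$. Suppose that for $\theta_N$ in some compact interval, $w(\tau_i)$ is a $K_i$-seed whose level $\theta_i$ takes all values in $[\frac{15}2,\frac{17}2]$. By \eqref{eq_end} we have $\ve^2\le|\rho'|\preceq\ve^2$, where $\ve=e^{-(\theta_i-7)\ell_i}$. So the level of $w(\tau_{i-1})$ at frequency $K_{i-1}$ is
\[
\theta_{i-1}=8(\theta_i-7)+o(1).
\]
This level is continuous in $\theta_N$ by Lemma \ref{lem_par}(i), and it takes values close to $4$ and close to $12$. Hence it maps some compact subinterval onto $[\frac{15}2,\frac{17}2]$. On that subinterval, $\|w(\tau_{i-1})\|_6\le K_i^C|\rho'|\le e^{-7\ell_{i-1}}$. By \eqref{eq_flat}, $w(\tau_{i-1})$ is then a $K_{i-1}$-seed. The claim follows by downward induction on $i$.

\medskip\noindent
\textsc{Step 3:} We let $N\to\infty$.

Fix $n\ge2$ and put $\pi_i:=e^{\ell_i}\|w^N(\tau_i)\|_n$. Lemma \ref{lem_par}(ii) and Proposition \ref{prop_stage} give
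\begin{equation}\label{eq_flatness}
\sup_{[\tau_i,\tau_{i-1}]}\|w^N\|_n\le K_i^{C_n}e^{-\ell_i/2}(\pi_i+1),
\qquad\text{hence}\qquad \pi_{i-1}\le K_i^{C_n}e^{-\ell_i/4}(\pi_i+1).
\end{equation}
The factor $K_i^{C_n}e^{-\ell_i/4}$ tends to zero as $i\to\infty$, and $\pi_N$ is bounded in $N$ by \eqref{eq_start}. So the numbers $\pi_i$ are bounded uniformly in $i$ and $N$. By the equation and Lemma \ref{lem_par}, we also have $\|w^N_\tau\|_n\le C_n\|w^N\|_{n+2}$.

By the Arzel\`a-Ascoli theorem, a subsequence converges with all $x$-derivatives, locally uniformly on $(0,\tau_0]$, to a solution $w$ of \eqref{eq_w}. By \eqref{eq_flatness}, both $w$ and $w_\tau$ tend to zero in every norm $\|\cdot\|_n$ as $\tau\downarrow0$. Thus $w$ solves \eqref{eq_w} on $[0,\tau_0]$ with $w(0)=0$. Passing to a further subsequence, we may assume that the numbers $\ve$ of the stage at frequency $K_1$ converge. Then $w(\tau_0)$ satisfies \eqref{eq_end} with $K=K_1$ and some $\ve\in[e^{-3\ell_1/2},e^{-\ell_1/2}]$.

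\medskip\noindent
\textsc{Step 4:} We continue the solution up to $\tau=T$.

Let $K=K_1=K_0^2$. On $[\tau_0,T]$ we have $\kappa\ge\kappa_{K_0}$. By \eqref{eq_Ups2}, for all $k\ge K_0$ we have $\Upsilon\le C\sqrt{K_0}$ up to the time $\tau_0+1/K$, and $\Upsilon\le-K/C$ afterwards. Hence $|\Phi|\le C$ on $[\tau_0,T]$, and $|\Phi(\tau,\tau_0,k)|\le\ve^2$ for $k\ne0$ and $\tau\ge\delta$.

As long as $[w]\le\ve^{3/2}$, Lemma \ref{lem_par}(ii) gives $\|w\|_2\preceq\ve^{3/2}$. Variation of constants and \eqref{eq_Q} then improve the bound to $[w]\preceq\ve^2$. So the solution exists on $[\tau_0,T]$, and Lemma \ref{lem_par}(ii) gives $\|w\|_2\preceq\ve^2$ there.

Let $\bar w$ be the mean of $w(\tau_0)$. For $\tau\ge\delta$, variation of constants now gives $[w(\tau)-\bar w]\preceq\ve^4$. By \eqref{eq_split} with $B=\ve^{-1/2}$,
\[
\|w(\tau)-\bar w\|_0\preceq\ve^{5/2}.
\]
Together with \eqref{eq_end}, this shows that $b(\tau,x)>0$ and $m\,a(\tau,x)>0$ for all $\tau\ge\delta$ and all $x$.

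\medskip\noindent
\textsc{Step 5:} We identify the equilibria.

Return to the fixed frame and put $u(t,\cdot):=U[w(T-t)]$. By the implicit function theorem and periodicity, $u\in\cU$. By Proposition \ref{prop_hjb}, $u$ is an equilibrium, and Step 4 and \eqref{eq_ab} give the two strict inequalities.

If $u$ did not depend on $x$, then neither would $a$ and $b$. The maximum condition would then force $u=u_0$, contrary to $b>0$. So $u(t,\cdot)$ is non-constant for some $t$. System \eqref{eq_hjb} is invariant under translations in $x$. The translates of $u$ therefore form a continuum of distinct equilibria with the same properties.
\end{proof}

\section{Tempered stable returns}

We now apply Theorems \ref{thm_unique} and \ref{thm_non} to a family of markets in which one of them always applies.

\begin{assumption}\label{ass_ts}
We have $\nu(dz)=q(z)|z|^{-1-\alpha}\,dz$ with $\alpha<2$. The restriction of $q\ge0$ to each open half-line extends to a Schwartz function on $\R$, and $\bar q:=q(0+)+q(0-)>0$.
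\end{assumption}

The Blumenthal-Getoor index of $\nu$ is $\max\{\alpha,0\}$. Negative values of $\alpha$ give compound Poisson jumps.

\begin{theorem}\label{thm_class}
Let Assumptions \ref{ass_mom} and \ref{ass_ts} hold, and let $\beta\in\{0,1\}$. Suppose that $\sigma_R=0$ and that either
\[
\alpha<\tfrac12\ \text{ and }\ cm\ne0,\qquad\text{or}\qquad \alpha=\tfrac12\ \text{ and }\ \mu|cm|>4\pi\Sigma\bar q^{\,2}.
\]
Then the conclusion of Theorem \ref{thm_non} holds. In every other case, $u_0$ is the only equilibrium in $\cU$, for every volatility profile.
\end{theorem}

\begin{proof}
For $\alpha>0$, restricting the integral in $\Psi$ to $|z|\le1/|\xi|$ shows that $\Psi(\xi)\ge|\xi|^\alpha/C$ for large $|\xi|$. So Theorem \ref{thm_unique} applies if $\sigma_R>0$ or $\alpha>1$. Assume from now on that $\sigma_R=0$ and $\alpha\le1$. By symmetry and continuity it suffices to consider $\xi\to+\infty$.

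For $s>0$ we have $\int_0^\infty z^{s-1}q(\pm z)e^{\pm i\xi z}\,dz=O(\xi^{-s})$. To see this, cut the integral smoothly at $z=1/\xi$, estimate the inner part directly, and integrate the outer part by parts more than $s$ times. Hence $\psi^{(j)}=O(\xi^{\alpha-j})$ for $j\ge2$. If $\alpha<1$, then also $\psi_0'=O(\xi^{\alpha-1})$.

\smallskip
\emph{The case $\frac12<\alpha\le1$.} The functions $\psi'$, $\chi$ and $(\xi\chi)'$ are $O(\log\xi)$. By \eqref{eq_Lam}, we have $\Lambda\le-\xi^\alpha/C+C\xi^{1/2}\log\xi$, and \eqref{eq_spec} follows.

\smallskip
In the remaining cases $\psi'$, $\chi$ and $(\xi\chi)'$ are bounded, so \eqref{eq_spec} holds as soon as $\Lambda$ is bounded above.

\smallskip
\emph{The case $\alpha\le\frac12$ and $cm=0$.} One of $\psi'$ and $\chi$ has modulus $|\psi_0'|$, so $\xi\psi'\chi=O(\xi^\alpha)$. By \eqref{eq_Lam}, we have $\Lambda\le-\Psi+C+C\xi^{\alpha/2}$, which is bounded above.

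\smallskip
\emph{The case $\alpha<\frac12$ and $cm\ne0$.} Integrating the bound on $\psi_0'$ shows that Assumption \ref{ass_non} holds with $\omega=0$.

\smallskip
\emph{The case $\alpha=\frac12$ and $cm\ne0$.} The function $(q(z)-q(0\pm))|z|^{-3/2}$ is integrable on the corresponding half-line, and
\[
\int_0^\infty(e^{\pm i\xi z}-1)z^{-3/2}\,dz=-\sqrt{2\pi}\,(1\mp i)\,\xi^{1/2}.
\]
So $\psi_0=-\omega\xi^{1/2}+O(1)$ with $\re\omega=\sqrt{2\pi}\,\bar q$. If $\mu|cm|>4\pi\Sigma\bar q^{\,2}$, then Assumption \ref{ass_non} holds. Otherwise we use $-u_0\xi\psi'\chi=iu_0cm\xi+O(\xi^{1/2})$ in \eqref{eq_eig} and obtain
\[
\Lambda(\xi)=\Big(\sqrt{\mu|cm|/(2\Sigma)}-\sqrt{2\pi}\,\bar q\Big)\xi^{1/2}+O(1).
\]
This is bounded above, including in the case of equality.
\end{proof}

\begin{example}
If $R$ is a variance gamma process with drift, then $\alpha=0$. Several equilibria occur for some volatility profile exactly when $m\notin\{0,\mu\}$. If $R$ is a Cram\'er-Lundberg process with exponential claims and a positive safety loading, then $\alpha=-1$ and $m<0<c$, so there is always such a profile.
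\end{example}

\begin{example}
Take any market that satisfies Assumptions \ref{ass_mom} and \ref{ass_non}. Replace $\nu$ by $(1-\epsilon)\nu$ and put $\sigma_R^2:=\epsilon\Sigma$, where $\epsilon\in(0,1)$ is arbitrarily small, keeping $\mu$ fixed. This changes neither $u_0$ nor the mean and the variance of its payoff. Yet for the profile of Theorem \ref{thm_non}, the original market has a continuum of equilibria in $\cU$, while the new one has exactly one.
\end{example}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem_par}]
\textsc{Step 1:} We show that $\cN$ is of first order.

Under Assumption \ref{ass_non}, we have $L^yf=cyf'+\int(f(x+yz)-f(x))\,\nu(dz)$, and $\int|z|^n\,\nu(dz)<\infty$ for all $n\ge1$. Let $\phi(x,y)$ be any of the functions $L^ya$, $\Xi_1(y)$, $\Xi_2(y)$, or the first $y$-derivative of one of them, on the strip $|y-u_0|\le1$. None of these contains more than one derivative of $w$ in any factor. Differentiate under the integral sign, and use $\|w\|_{j+1}\|w\|_{n-j+1}\le C_n\|w\|_1\|w\|_{n+1}$ for the products. This shows that the derivatives of $\phi$ up to order $n$ are bounded by $C_n\|w\|_{n+1}$. Moreover, $\phi$ changes by at most $C\|w-\tilde w\|_1$ when $w$ is replaced by $\tilde w$ with $\|\tilde w\|_2\le\delta_0$.

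The maximizer solves $U=u_0+\Theta(x,U)$, where $\Theta:=(\Xi_1'+\Xi_2')/\Sigma$. For small $\delta_0$, the first derivatives of $\Theta$ are bounded by $1/2$. It follows that $|U'|\le C\|w\|_2$ and $\|U[w]-U[\tilde w]\|_0\le C\|w-\tilde w\|_1$. Hence
\begin{equation}\label{eq_lip}
\|\cN(w)-\cN(\tilde w)\|_0\le C\|w-\tilde w\|_1,
\end{equation}
and the bound on $\|\cN(w)\|_n$ holds for $n=0,1$.

For $n\ge2$, the $n$th derivative of $\phi(x,U(x))$ is a sum of products. Each consists of one derivative of $\phi$, of some order $j\geq1$, and of derivatives of $x\mapsto(x,U(x))$ of positive orders $n_1,\dots,n_j$ with sum $n$. If $\|U-u_0\|_{n_i}\le C\|w\|_{n_i+1}$ for each $i$, such a product is at most
\[
C\|w\|_{j+1}\prod_{i=1}^j\big(1+\|w\|_{n_i+1}\big)\le C\|w\|_{n+1}.
\]
Here we interpolated between $\|w\|_2\le1$ and $\|w\|_{n+1}$, using $(j-1)+\sum_i(n_i-1)=n-1$. In the equation for $U$, the only product containing $U^{(n)}$ is $\Theta_yU^{(n)}$, and it can be absorbed on the left. By induction, $\|U-u_0\|_n\le C_n\|w\|_{n+1}$ for all $n$, and then $\|\cN(w)\|_n\le C_n\|w\|_{n+1}$.

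\medskip\noindent
\textsc{Step 2:} We prove (i).

The solution operator of $f_\tau=\kappa f_{xx}$ from time $s$ to time $\tau$ does not increase $\|\cdot\|_n$. From $\|\cdot\|_n$ to $\|\cdot\|_{n+1}$ its norm is at most $1+(\kappa_-(\tau-s))^{-1/2}$, which is integrable in $s$. Consider the Picard iterates of the integral form of \eqref{eq_w}. On an interval whose length depends only on $\kappa_-$, they satisfy $\|w\|_2\le\delta_0$ by Step 1, and they converge in $\|\cdot\|_1$ by \eqref{eq_lip}. By Step 1 they are also bounded in $\sup_\tau e^{-B(\tau-s_0)}\|w(\tau)\|_n$, if $B$ is large depending on $n$ and $\kappa_-$. So the limit is smooth in $x$. The iterates keep the period of the data. Uniqueness and continuous dependence follow from \eqref{eq_lip} in the same weighted norm with $n=1$.

\medskip\noindent
\textsc{Step 3:} We prove (ii).

Put $\tilde w(s):=e^{(s-s_0)/\kappa_-}w(s)$ and $W_n:=\sup_{[s_0,\tau]}\|\tilde w\|_n$. For any $B\ge1$,
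\[
\tilde w_s=\kappa\tilde w_{xx}-\frac B{\kappa_-}\tilde w+\phi,\qquad\text{where}\quad\|\phi\|_n\le C_nW_{n+1}+\frac{B+1}{\kappa_-}W_n .
\]
We have
\[
\int_0^\infty e^{-Bs/\kappa_-}\big(1+(\kappa_-s)^{-1/2}\big)\,ds\le\frac1B+\sqrt{\frac\pi B}.
\]
Choose $B$ so that the right-hand side is at most $1/(2C_n)$. Variation of constants then gives $W_{n+1}\le2\|w(s_0)\|_{n+1}+C_n\kappa_-^{-1}W_n$, with a new constant $C_n$. By induction,
\[
W_n\le C_n\kappa_-^{-n}\big(\|w(s_0)\|_n+W_0\big).
\]
For $n\ge2$, estimate $W_0$ by the first inequality in \eqref{eq_split}, with the cutoff equal to a large multiple of $\kappa_-^{-n}$. The term containing $W_2\le W_n$ can be absorbed on the left. This gives
\[
W_n\le C_n\kappa_-^{-C_n}\Big(\|w(s_0)\|_n+\sup_{[s_0,\tau]}[\tilde w]\Big).
\]
Multiplying by $e^{-(\tau-s_0)/\kappa_-}$ proves (ii).
\end{proof}

\end{document}
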